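# The price of linear control in multi-inventory systems with ellipsoidal demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multi-inventory system with $n$ buffers and $m$ controlled flows. Demands range over an ellipsoid, and each flow has its own lower and upper bound. Assuming that the system is $\varepsilon$-stabilizable, we ask by what factor the ellipsoid must be shrunk before a saturated linear feedback, with a constant offset, can serve it while saturating only during a transient. If each flow involves at most $s$ buffers, the factor $9\sqrt{n\min\{s,\,1+\ln(m/n)\}}$ is enough. For $2\le s\le n$ and $m\ge 2n$ this is best possible up to an absolute constant. On directed networks the worst factor is of order $\sqrt n$, however many arcs are allowed. The feedback is obtained by convex optimization and works from every initial state.

## 1. Introduction

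In a multi-inventory system the buffer levels integrate the difference between bounded controlled flows and unknown demands. Bauso, Giarré and Pesenti [1] study this model with demands in an ellipsoid. When the controls also lie in an ellipsoid, they show that the best response to the demand is linear, so a linear rule meets every demand that can be met at all. When the controls lie in a box, they keep a saturated linear law and give sufficient Linear Matrix Inequality (LMI) conditions for convergence. We ask how much is lost by linearity in this second case.

The question has a direct operational meaning. A flow close to its lower bound can be raised when needed. A linear rule that raises it for one demand must, however, lower it for the opposite demand. Room for this has to be created by a nominal flow, and the nominal flows compete for capacity.

Our results are the following.

- The loss is $O(\sqrt{ns})$ for arbitrary bounds and real coefficients, where $s$ is the largest number of buffers involved in one flow. This bound does not depend on the number $m$ of flows.
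- For $2\le s\le n$ and $m\ge2n$, the worst loss is $\sqrt{n\min\{s,1+\ln(m/n)\}}$ times a factor between $1/7$ and $9$. For directed networks it is of order $\sqrt n$.
- For $3\le s\le n$ and $m\ge 2n$, we also find the order of the worst loss when the ellipsoid has dimension $d<n$.

Affine responses to the demand, and saturated laws built on them, appear in [2] in connection with average flow constraints. They are affinely adjustable solutions in the sense of [5]. Bertsimas and Goyal [6] bound the cost of such solutions by a square root factor for covering problems under nonnegativity assumptions. Their bound does not depend on the shape of the uncertainty set, and no square root bound of that kind holds here (Remark 1). Kulmburg, Schäfer and Althoff [7] analyze relaxations of containment problems for zonotopes and ellipsoids. They measure the loss by dilating the outer set about its center, which would turn a one-way arc into a two-way arc. For networks with symmetric bounds, Räcke's oblivious routing [8] gives a loss $O(\log n)$. For directed networks, polynomial lower bounds are known in the related problem of oblivious routing [9]. We know of no earlier determination of the loss for ellipsoidal demands and general bounds.

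The upper bound rests on a separation argument. It turns the loss into the sum of the semi-axes of an ellipsoid contained in a polytope with at most $2m$ vertices. The estimates of Carl and Pajor [10] and Gluskin [11] for such polytopes account for the term $1+\ln(m/n)$, but give only $\sqrt{n\log n}$ for a dense network. To remove $m$, we count the sets of buffers touched by a greedy approximation, in place of the sets of flows that it uses. The greedy step is matching pursuit [12]. The principle that sparse approximability limits the size of a set is that of Temlyakov's entropy inequality [13], and we prove directly the version we need.

Section 2 states the problem, and Section 3 reduces it to a convex program. Sections 4 and 5 bound the loss for full dimensional and lower dimensional ellipsoids. Section 6 lists what remains open.

## 2. Problem formulation

The dynamics are
$$\dot x(t)=Bu(t)-w(t),\tag{1}$$
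where $B\in\mathbb R^{n\times m}$ has rank $n$. Each of its columns $b_1,\dots,b_m$ has at most $s\le n$ nonzero entries. The system is a *network* if each column has at most one entry $1$, at most one entry $-1$, and zeros elsewhere.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B^d$ for the unit ball of $\mathbb R^d$, and $\mathbf e_l$ for the coordinate vectors. Demands are measurable, and demands and controls take values in
$$\mathcal W=\{w: w^TR_ww\le1\}=W\mathbb B^n,\qquad \mathcal U=\{u:u^-\le u\le u^+\}.$$
Here $R_w\succ0$, $W=R_w^{-1/2}$ and $u^-<u^+$. We always assume $0\in\operatorname{int}B\mathcal U=B(\operatorname{int}\mathcal U)$. The bounds need not be symmetric, so a nonzero nominal demand can be absorbed by translating $\mathcal U$.

Define
$$\rho^*=\max\{\rho:\ \rho\mathcal W\subseteq B\mathcal U\}.$$
The system is $\varepsilon$-stabilizable exactly when $\rho^*>1$, see [4] and [1, Section 3]. We use controls
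$$u=\operatorname{sat}\{u^0-Kx\},\tag{2}$$
where sat clips the $i$th component to $[u_i^-,u_i^+]$. Control (2) *operates linearly* if, for every initial state and every demand, the state is bounded and $u^0-Kx(t)$ eventually remains in a compact subset of $\operatorname{int}\mathcal U$.

**Problem 1.** Let system (1) be $\varepsilon$-stabilizable. Find, in terms of $n$, $m$ and $s$, the factor by which $\mathcal W$ may have to be shrunk for some control (2) to operate linearly.

**Example 1.** A warehouse, buffer $0$, serves $n-1$ retailers. It trades with a supplier at rate $p\in[-1,1]$ and ships to retailer $i$ at rate $f_i\in[0,1]$. Retailer $i$ can send stock to an outlet at rate $o_i\in[0,1]$. Thus
$$\dot x_0=p-\sum_i f_i-w_0,\qquad \dot x_i=f_i-o_i-w_i,\quad i=1,\dots,n-1.$$
Take $R_w=I$. Any demand with $\|w\|_1\le1$ is met by letting $f_i$ and $o_i$ be the positive and negative parts of $w_i$ and setting $p=w_0+\sum_if_i$. Hence $\rho^*\ge1/\sqrt n$.

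## 3. Necessary and sufficient conditions for linear operation

Let $Y_{i\bullet}$ denote the $i$th row of a matrix $Y$. The affine response $u^0+Y\xi$ lies in $\mathcal U$ for all $\|\xi\|\le1$ if and only if
$$u_i^-+\|Y_{i\bullet}\|\le u_i^0\le u_i^+-\|Y_{i\bullet}\|,\qquad i=1,\dots,m.\tag{3}$$
These are second order cone constraints, and hence LMIs. Define
$$\rho_{\rm lin}=\max\{\rho:\ Bu^0=0,\ BY=\rho W,\ \text{(3) holds}\},\qquad \kappa=\frac{\rho^*}{\rho_{\rm lin}}.\tag{4}$$
We have $0<\rho_{\rm lin}\le\rho^*$, and we call $\kappa$ the *loss*. The next theorem shows that $\kappa$ is the factor sought in Problem 1. It also shows that the best response matrix of the ellipsoidal case of [1] can be used for a box, once its weights are chosen suitably.

**Theorem 1.** *A control (2) that operates linearly exists if and only if $\rho_{\rm lin}>1$. In that case there are $u^0$ and a diagonal $R_u\succ0$ such that, with*
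$$\Phi=(BR_u^{-1}B^T)^{-1},\qquad H=R_u^{-1}B^T\Phi,$$
*the control $u=\operatorname{sat}\{u^0-kHx\}$ operates linearly for every $k>0$. Under this control, the distance from $x(t)$ to $\{x:k^2x^TR_wx\le1\}$ tends to zero for every initial state and demand.*

*Proof.* (*Necessity*). Fix a constant demand $w\in\mathcal W$. The time averages of the state are bounded, so they have a limit point $\bar x(w)$. Averaging (1) gives
$$B(u^0-K\bar x(w))=w,\qquad u^0-K\bar x(w)\in\operatorname{int}\mathcal U .$$
The range of $BK$ therefore has nonempty interior, and $BK$ is invertible. Hence $w\mapsto u^0-K\bar x(w)$ is an affine right inverse of $B$ that maps $\mathcal W$ into $\operatorname{int}\mathcal U$. By compactness it maps a slightly larger ellipsoid into $\mathcal U$, so $\rho_{\rm lin}>1$.

(*Sufficiency*). Take $\hat u\in\operatorname{int}\mathcal U$ with $B\hat u=0$. Combine an optimal pair of (4), with weight $1/\rho_{\rm lin}$, and the pair $(\hat u,0)$, with the remaining weight. This gives $(u^0,Y)$ with
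$$Bu^0=0,\qquad BY=W,\qquad \|Y_{i\bullet}\|<c_i:=\min\{u_i^+-u_i^0,\ u_i^0-u_i^-\}.$$
Keep $u^0$ fixed, and among these $Y$ minimize the barrier $-\sum_i\ln(c_i^2-\|Y_{i\bullet}\|^2)$. At the minimizer, $R_uY=B^T\Lambda$ for some multiplier $\Lambda$, where
$$R_u=\operatorname{diag}\big((c_i^2-\|Y_{i\bullet}\|^2)^{-1}\big).$$
Then $BY=W$ gives $\Lambda=\Phi W$ and $Y=HW$. Consequently all components of all vectors in $u^0+H\mathcal W$ are at distance at least some $\eta>0$ from their bounds.

Let $z$ solve $\dot z=-kz-w$ with $z(0)=0$. Then $-kz(t)\in\mathcal W$. The vector $v=u^0-kHz$ therefore belongs to $u^0+H\mathcal W$, and $\dot z=Bv-w$. Put $\tilde x=x-z$ and $y=kH\tilde x$. Since $\Phi B=H^TR_u$,
$$\frac{d}{dt}\,\tilde x^T\Phi\tilde x=\frac2k\,y^TR_u\big(\operatorname{sat}\{v-y\}-v\big)\le-\frac2k\sum_i(R_u)_{ii}\,|y_i|\min\{|y_i|,\eta\}.$$
As $H$ is injective, the last expression is a continuous negative definite function of $\tilde x$. Hence $\tilde x(t)\to0$, which proves both claims. $\square$

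The Lyapunov argument is of the kind used for saturated laws based on $B^T$ in [3].

**Example 2.** The one-node example of [1] has $B=[1\ \ 1]$, $W=1$, $u_1\in[-2,3]$ and $u_2\in[-2,1]$, so $\rho^*=4$. The pair $u^0=(\frac12,-\frac12)^T$, $Y=(\frac52,\frac32)^T$ shows that $\kappa=1$. The offset is needed, since with $u^0=0$ program (4) reaches only $\rho=3$.

## 4. Full dimensional demands

The definitions of $\rho^*$, $\rho_{\rm lin}$ and $\kappa$ also make sense for $\mathcal W=W\mathbb B^d$, where $W\in\mathbb R^{n\times d}$ has rank $d$ and $Y\in\mathbb R^{m\times d}$. We state the two lemmas in this generality for use in Section 5. The first one eliminates the bounds and the nominal flow.

**Lemma 1.** *For every $\rho>\rho_{\rm lin}$ there are $G\in\mathbb R^{d\times n}$ and $T\in\mathbb R^{d\times d}$ such that*
$$\operatorname{tr}T=\frac{\rho^*}{\rho},\qquad T\mathbb B^d\subseteq\operatorname{conv}\Big\{\pm\frac{Gb_i}{\|Gb_i\|}:\ Gb_i\ne0\Big\}.$$

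*Proof.* The pairs $(Bu^0,BY)$ with $(u^0,Y)$ satisfying (3) form a compact convex set, which does not contain $(0,\rho W)$. By strict separation there are $\lambda\in\mathbb R^n$ and $G$ such that
$$\lambda^TBu^0+\operatorname{tr}(GBY)<\rho\operatorname{tr}(GW)\quad\text{whenever (3) holds.}\tag{5}$$
Taking $Y=0$ and $Bu^0=0$ shows that the right side is positive. Scale $(\lambda,G)$ so that it equals $1$, and set $T=\rho^*GW$. Then $\operatorname{tr}T=\rho^*/\rho$.

Given $\xi\in\mathbb B^d$, choose $u',u''\in\mathcal U$ with $Bu'=\rho^*W\xi=-Bu''$. Put
$$u^0=\frac{u'+u''}2,\qquad v=\frac{u'-u''}2,\qquad Y_{i\bullet}=|v_i|\frac{(Gb_i)^T}{\|Gb_i\|},$$
with $Y_{i\bullet}=0$ if $Gb_i=0$. This pair satisfies (3), and $Bu^0=0$. Inequality (5) thus reads $\sum_i|v_i|\,\|Gb_i\|<1$. Since $T\xi=GBv=\sum_iv_iGb_i$, the inclusion follows. $\square$

The polytope in Lemma 1 may have arbitrarily many vertices. Each of them, however, is a linear combination of at most $s$ of the $n$ columns of $G$. This is enough to bound every ellipsoid inside it that is centered at the origin.

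**Lemma 2.** *Let $g_1,\dots,g_N\in\mathbb R^d$ with $N\ge d$. Let $\mathcal A\subset\mathbb B^d$ be a finite set, each element of which lies in the span of at most $s$ of the $g_l$. If $T\mathbb B^d\subseteq\operatorname{conv}(\pm\mathcal A)$, then*
$$\operatorname{tr}T\le\min\Big\{d,\ 9\sqrt{ds\,(1+\ln(N/d))}\Big\}.$$

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $T$. We have $\sigma_1\le1$ and $\operatorname{tr}T\le\sum_j\sigma_j$, which gives the first bound. For the second we prove
$$\sigma_j^2\le\frac{2s}{j}\Big(3+2\ln\frac{4N}{j}\Big),\qquad j=1,\dots,d.\tag{6}$$
Fix $j$ with $\sigma_j>0$. Let $E$ be the span of the first $j$ left singular vectors, and let $\pi$ be the orthogonal projection onto $E$. Let $\mathcal F$ be the family of subspaces spanned by $\lfloor j/2\rfloor$ of the vectors $\pi g_l$. Since $\binom Nh\le(eN/h)^h$, and the latter expression increases for $0<h\le N$,
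$$|\mathcal F|\le(2eN/j)^{j/2}.\tag{7}$$

We first show that every vector of $E$ is close to some $F\in\mathcal F$. Comparing support functions gives, for $\theta\in E$,
$$\max_{a\in\mathcal A}|\theta^T\pi a|=\max_{a\in\mathcal A}|\theta^Ta|\ge\|T^T\theta\|\ge\sigma_j\|\theta\|.$$
Subtract from $\theta$ its projection on the line through a maximizing $\pi a$. As $\|\pi a\|\le1$, the remainder is a vector of $E$ with squared norm at most $(1-\sigma_j^2)\|\theta\|^2$. Perform this step $\tau=\lfloor j/(2s)\rfloor$ times, each time on the current remainder. The vectors subtracted involve at most $s\tau\le\lfloor j/2\rfloor$ of the $\pi g_l$. Therefore
$$\min_{F\in\mathcal F}\operatorname{dist}(\theta,F)^2\le e^{-\tau\sigma_j^2}\|\theta\|^2\qquad\text{for all }\theta\in E.\tag{8}$$

We next find a vector that is not too close to any $F\in\mathcal F$. Let $\theta$ be a standard Gaussian vector in $E$, and put $\delta=(j/(4eN))^2$. Take $F\in\mathcal F$, of dimension $h\le j/2$. The squared norms $X$ and $Z$ of the components of $\theta$ along and orthogonal to $F$ are independent chi-square variables, with $h$ and $j-h$ degrees of freedom. By Markov's inequality,
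$$\Pr\{Z\le\delta(X+Z)\}\le\mathbb E\exp\frac{\delta(X+Z)-Z}{4\delta}=2^{h/2}\Big(\frac12+\frac1{2\delta}\Big)^{-(j-h)/2}.$$
The right side is strictly less than
$$2^{j/2}\delta^{(j-h)/2}\le(4\delta)^{j/4}=\Big(\frac{j}{2eN}\Big)^{j/2}.$$
By (7) and the union bound, some $\theta$ satisfies $\operatorname{dist}(\theta,F)^2>\delta\|\theta\|^2$ for every $F\in\mathcal F$.

Comparison with (8) gives $\tau\sigma_j^2\le\ln(1/\delta)=2+2\ln(4N/j)$. Adding $\sigma_j^2\le1$ and using $\tau+1>j/(2s)$ proves (6).

The right side of (6) decreases as a function of $j\in(0,d]$. We bound the sum by an integral, substitute $j=d\,y^2$, and apply Jensen's inequality:
$$\sum_{j=1}^d\sigma_j\le\sqrt{8ds}\int_0^1\sqrt{3+2\ln\tfrac{4N}d-4\ln y}\ \mathrm dy\le\sqrt{8ds\Big(7+2\ln\tfrac{4N}d\Big)}.$$
Since $8(7+2\ln4)<81$, the second bound follows. $\square$

We can now answer Problem 1. Put
$$\mu=\min\{s,\ 1+\ln(m/n)\}.$$

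**Theorem 2.** *Every system of Section 2 satisfies $\kappa\le9\sqrt{n\mu}$. In particular, every network satisfies $\kappa\le9\sqrt{2n}$.*

*Proof.* Take $\rho>\rho_{\rm lin}$ and apply Lemma 1 with $d=n$. Let $\mathcal A$ consist of the unit vectors $Gb_i/\|Gb_i\|$. Lemma 2 applies with the $n$ vectors $g_l=G\mathbf e_l$ and sparsity $s$. It also applies with the $m$ vectors $g_i=Gb_i$ and sparsity $1$. Hence $\rho^*/\rho\le9\sqrt{n\mu}$. Let $\rho$ decrease to $\rho_{\rm lin}$. $\square$

Thus, if system (1) is $\varepsilon$-stabilizable, Theorem 1 provides a control that operates linearly for the demand set $\mathcal W/(9\sqrt{n\mu})$.

### 4.1 Tightness of the bound

For networks, the warehouse of Example 1 already attains the order $\sqrt n$.

**Example 3.** In Example 1, take an affine response that meets the demands $\pm\rho\mathbf e_i$ for $i=1,\dots,n-1$. Its nominal flows satisfy $f_i^0=o_i^0$ and $\sum_if_i^0=p^0\le1$. The flows $f_i$ and $o_i$ are nonnegative at both $\rho\mathbf e_i$ and $-\rho\mathbf e_i$. Each therefore deviates there from its nominal value by at most $f_i^0$. Their difference must equal $\pm\rho$, so $\rho\le2f_i^0$. Summing over $i$ gives
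$$\rho_{\rm lin}\le\frac2{n-1},\qquad\kappa\ge\frac{n-1}{2\sqrt n}.$$

**Remark 1.** The shape of the demand set matters. The same network meets every demand with $\|w\|_1\le1$, and Example 3 used only the demands $\pm\rho\mathbf e_i$. With this polytope in place of the ellipsoid, affine responses lose a factor of at least $(n-1)/2$.

For larger $s$ we replace each retailer by a plant that can produce many mixes of $r$ products. Let $\mathcal N_r$ be a maximal set of unit vectors in $\mathbb R^r$ with mutual distances greater than $1$. The balls of radius $\frac12$ about these vectors are disjoint and lie in $\frac32\mathbb B^r$. By maximality, every unit vector has inner product at least $\frac12$ with one of them. Hence
$$r\le|\mathcal N_r|\le3^r,\qquad|\mathcal N_1|=2,\qquad\tfrac12\mathbb B^r\subseteq\operatorname{conv}\mathcal N_r.\tag{9}$$

**Theorem 3.** *Let $2\le s\le n$ and $m\ge2n$. There is a system with $n$ buffers, at most $m$ flows, at most $s$ nonzero entries per column and $R_w=I$, for which $\kappa\ge\frac17\sqrt{n\mu}$.*

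*Proof.* Let $r=\max\{1,\lfloor\mu/2\rfloor\}$ and $q=\lfloor(n-1)/r\rfloor$. Then $\mu/4\le r\le s-1$, $q\ge1$ and $qr\ge n/2$. Buffer $0$ holds a resource, and $qr$ further buffers, arranged in $q$ groups of size $r$, hold products. There are two kinds of flows.

- For each group and each $a\in\mathcal N_r$, a production flow with bounds $[0,1]$ consumes one unit of resource and adds $a$ to the group.
- Each buffer that is not a product buffer, including buffer $0$, has its own supply arc with bounds $[-1,1]$.

Each column has at most $r+1\le s$ nonzero entries. The number of flows is
$$q|\mathcal N_r|+n-qr\le n|\mathcal N_r|/r.$$
For $r=1$ the right side is $2n\le m$. For $r\ge2$ it is at most $ne^{2r-1}\le ne^{\mu-1}\le m$.

Let $w_g$ be the demand on group $g$. By (9), it can be produced with $2\|w_g\|$ units of resource. A demand $w\in\mathbb B^n$ is therefore met whenever $|w_0|+2\sum_g\|w_g\|\le1$. The Cauchy–Schwarz inequality gives $\rho^*\ge(1+4q)^{-1/2}$.

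Now let $(u^0,Y,\rho)$ be feasible in (4), and let $G$ be the orthogonal projection onto the product coordinates. Then $Gb_i$ is a unit vector for a production flow and zero for a supply arc. With sums taken over the production flows,
$$\rho\,qr=\operatorname{tr}(GBY)\le\sum_i\|Y_{i\bullet}\|\le\sum_iu_i^0\le1.\tag{10}$$
The last inequality follows from the nominal balance of buffer $0$. Therefore
$$\kappa^2\ge\frac{(qr)^2}{1+4q}\ge\frac{qr^2}5\ge\frac{n\mu}{40}.\qquad\square$$

## 5. Demands driven by few factors

Suppose now that $\mathcal W=W\mathbb B^d$ has dimension $d\le n$. The buffers in excess of $d$ can act as intermediate stages of production, and a logarithm of $n/d$ appears in the loss. Put
$$\mu_d=\min\{d,\ \ s(1+\ln(n/d)),\ \ 1+\ln(m/d)\}.$$

**Theorem 4.** *Every system with a $d$-dimensional demand ellipsoid satisfies $\kappa\le9\sqrt{d\mu_d}$. Conversely, let $3\le s\le n$, $m\ge2n$ and $1\le d\le n$. There is a system with $n$ buffers, at most $m$ flows, at most $s$ nonzero entries per column and a $d$-dimensional demand ball, for which $\kappa\ge c\sqrt{d\mu_d}$. Here $c>0$ is an absolute constant.*

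*Proof.* The upper bound follows from Lemmas 1 and 2 as in Theorem 2.

For the lower bound, note that a system can be *padded* by adding a buffer with a private two-way arc of large capacity. The demand ball may be extended to the new coordinate or left as it is. Neither $\rho^*$ nor $\rho_{\rm lin}$ changes.

*Case $n<9d$.* If $d=1$, the bound $\kappa\ge1$ suffices. Otherwise apply Theorem 3 with $d$ buffers, sparsity $\min\{s,d\}$ and $m'=m-n+d$ flows, and pad to $n$ buffers. We have $m'\ge\max\{2d,m/2\}$. Hence $\mu_d\le4\min\{s,d,1+\ln(m'/d)\}$, and the claim follows.

*Case $n\ge9d$.* Define the positive integers
$$r_0=\min\{d,\lfloor\log_9\tfrac m{2d}\rfloor\},\qquad\alpha_0=\lfloor\log_3\tfrac n{3d}\rfloor,$$
$$\alpha=\min\{\alpha_0,r_0\},\qquad\beta=\min\{s-1,\lfloor r_0/\alpha\rfloor\},\qquad r=\alpha\beta,\qquad q=\lfloor d/r\rfloor.$$
Then $\frac12\min\{r_0,s\alpha_0\}\le r\le r_0$. Thus $r$ is at least an absolute constant times $\mu_d$, and $d/2\le qr\le d$.

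Take a resource buffer with a supply arc bounded in $[-1,1]$, and $q$ groups of $r$ product buffers. Demands lie in the unit ball of the product coordinates. Split each group into $\beta$ blocks of size $\alpha$.

Consider a block, with coordinate vectors $\mathbf e_1,\dots,\mathbf e_\alpha$. For each $a\in\mathcal N_\alpha$, add intermediate buffers with coordinate vectors $\mathbf f_1,\dots,\mathbf f_\alpha$. Add also conversion flows, bounded in $[-1,1]$, with columns
$$\mathbf f_l-\mathbf f_{l-1}-a_l\mathbf e_l,\qquad l=1,\dots,\alpha,\quad\mathbf f_0=0.$$
These columns sum to $\mathbf f_\alpha-a$. We call buffer $\mathbf f_\alpha$ the *kit* for $a$, since one unit of it can be exchanged for the mix $a$.

For each group, each choice of one kit per block, and each $\gamma\in\mathcal N_\beta$, add a production flow with bounds $[0,1]$. It consumes one unit of resource and yields $\gamma_l$ units of the $l$th chosen kit.

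All columns have at most $\max\{3,\beta+1\}\le s$ nonzero entries. There are at most $d3^\alpha\le n/3$ intermediate buffers, and $1+d+n/3\le n$. We can therefore pad to $n$ buffers and to demand dimension $d$. There are at most $q3^{\beta+r}\le d9^r\le m/2$ production flows and, after padding, at most $n\le m/2$ other flows.

It remains to estimate the loss before padding. Once its kits are converted, a production flow yields a unit vector $(\gamma_1a^1,\dots,\gamma_\beta a^\beta)$ with $a^l\in\mathcal N_\alpha$. Given $y=(y^1,\dots,y^\beta)\in\mathbb R^r$, choose $a^l$ with $\zeta_l:=(a^l)^Ty^l\ge\|y^l\|/2$. Then choose $\gamma$ with $\gamma^T\zeta\ge\|\zeta\|/2\ge\|y\|/4$. This shows that the convex hull of the yields contains $\frac14\mathbb B^r$.

Every demand with $4\sum_g\|w_g\|\le1$ can thus be met with total production at most $1$. The conversion flows then stay within their bounds, because $|\gamma_l|\le1$. Hence $\rho^*\ge1/(4\sqrt q)$. Moreover, $B\mathcal U$ contains both signs of the supply and conversion columns. These span the state space together with the product coordinates, so the standing assumptions hold.

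Let $G$ fix the product coordinates, send the resource coordinate to zero, and send each $\mathbf f_l$ to the corresponding $a_1\mathbf e_1+\dots+a_l\mathbf e_l$. Then $GW=I_{qr}$. Production columns are mapped to unit vectors, and all other columns to zero. Inequality (10) holds again, and so
$$\kappa\ge\frac{qr}{4\sqrt q}\ge\sqrt{\frac{dr}{32}}.\qquad\square$$

## 6. Conclusions and future works

With ellipsoidal demands, linear operation loses nothing under the ellipsoidal control constraints of [1]. Under box constraints, for $2\le s\le n$ and $m\ge2n$, its worst loss is of order $\sqrt{n\min\{s,1+\ln(m/n)\}}$. Once the number of buffers involved in each flow is fixed, no number of additional flows can push the loss beyond order $\sqrt n$.

Two questions remain. We have not determined the best constants in Theorems 2 and 3. Also, the lower bound of Theorem 4 uses flows that involve three buffers. For networks with $d$ much smaller than $n$, Example 3 with padding and Theorem 4 only place the worst loss between the orders $\sqrt d$ and $\sqrt{d\min\{d,\,1+\ln(n/d)\}}$.
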